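\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Probabilistic Profitable Tour Problem\\ under a limited number of rounds of offers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Probabilistic Profitable Tour Problem (PPTP), a carrier commits to a set of customers before it knows which of them will want the service. Angelelli, Mansini and Rizzi solved the problem on a line for every value of the unit travel cost. We ask how much is lost by making all the commitments at once, and how fast the loss vanishes if they are made in $k$ rounds, the answers being observed after each round. We measure the loss by the factor $\gamma_k$ by which prizes must be raised, in the worst case, for $k$ rounds to earn as much as unlimited rounds. We prove that on a line $\gamma_1=2$ and $\gamma_k=1+\Theta(1/\sqrt{k})$. Thus $\Theta(1/\varepsilon^2)$ rounds are necessary and sufficient for a loss of $\varepsilon$, whatever the number of customers, their distances and their probabilities. A policy with this guarantee can be found in polynomial time, although exact optimization is NP-hard from two rounds on. On trees we show that $\gamma_k=1+O(k^{-1/3})$, while on series-parallel graphs $\gamma_k$ is infinite for every $k$.
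\end{abstract}

\section{Introduction}

In traveling salesman problems with profits, the carrier chooses the customers as well as the route (see the survey by Feillet et al.\ \cite{FDG05}). In the Profitable Tour Problem it maximizes collected prizes minus travel cost. Angelelli et al.\ \cite{ABST14} show that this can be done in polynomial time on lines, cycles and trees.

Angelelli, Mansini and Rizzi \cite{AMR22} introduce the probabilistic version (PPTP). Each customer wants the service with a known probability. The carrier selects customers a priori and must serve all the selected ones who turn out to want it. For $n$ customers on a line, these authors compute the optimal expected profit as a function of the unit travel cost in $O(n^3)$ time. The function has at most $n$ corner points and vanishes from a break-even cost on. In \cite{AMR25} they solve the problem on trees in $O(n^2)$ time. A related two-stage model, in which acceptance depends on an announced arrival time, is studied by Schmidt et al.\ \cite{SGSF26}.

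In these models all offers are made together. A carrier that prepares a trip can often approach some customers, hear their answers, and then decide whom to approach next. This helps, because an acceptance makes all nearer customers free to serve and all farther ones cheaper. Each round takes time, however. Our question is how many rounds are needed to obtain almost all of the benefit. To our knowledge it has not been studied for the PPTP.

Similar questions are well known for other objectives. Gupta et al.\ \cite{GNS16,GNS17} and Bradac et al.\ \cite{BSZ19} compare one round with unlimited rounds in stochastic probing, where the gap for maximizing a monotone submodular function is exactly $2$. Bansal and Nagarajan \cite{BN13} show that the gap of stochastic orienteering is unbounded even on a line. Intermediate numbers of rounds are considered by Agarwal et al.\ \cite{AAK19} and Ghuge et al.\ \cite{GGN21} for stochastic submodular cover, and by Tan et al.\ \cite{TGN23} for a routing version of it. For submodular cover, the loss with $k$ rounds grows roughly as the $k$-th root of the amount to be covered, so no fixed number of rounds is enough. These results do not apply to the PPTP, whose objective is a difference and in which the submodular term is a cost.

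We determine the trade-off on a line up to a constant factor. Raising the prizes by a fraction $7/\sqrt k$ always compensates for having only $k$ rounds, and a fraction $1/(1000\sqrt k)$ may fail to do so. The upper bound holds although an optimal policy may use up to $n$ rounds and may owe its profit to very unlikely long runs. Its proof builds on two known devices: running an adaptive policy on simulated answers \cite{GNS16}, and cutting at a shifted grid \cite{HM85}. Following a policy along its path of refusals is an idea used in \cite{GNS17}.

Section \ref{sec:properties} defines the problem and settles the case of one round. Section \ref{sec:rounds} proves the two bounds for the line, and Section \ref{sec:graphs} turns to other graphs. Section \ref{sec:algorithm} deals with computation, and Section \ref{sec:conclusion} lists what remains open.

\section{Problem definition and basic properties}\label{sec:properties}

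The customers $N=\{v_1,\dots,v_n\}$ lie on a half-line with the depot at its origin. The round trip to $v_i$ has length $l_i$, where $0=l_0<l_1\le\dots\le l_n$, and $d_i=l_i-l_{i-1}$ is the \emph{gap} of $v_i$. Customer $v_i$ has a prize $p_i>0$. It belongs to the set $X$ of those who want the service with probability $\pi_i\in(0,1]$, independently of the others. We write
\[
r_i=\pi_ip_i,\qquad q_i=1-\pi_i,\qquad r(S)=\sum_{v_i\in S}r_i,\qquad Q(S)=\prod_{v_i\in S}q_i .
\]

In each \emph{round}, a \emph{policy} makes an offer to a set of customers who have not had one before. The set may depend on earlier answers and on private randomness. Those in $X$ \emph{accept} and must be served, and the others \emph{refuse}. After the last round, one shortest tour serves all who accepted.

For a policy $\sigma$, let $T$ be the random set of customers who receive an offer, and let $h_i$ be the probability that a customer of index at least $i$ accepts. The event $v_i\in T$ is independent of the event $v_i\in X$. Hence the expected revenue and tour length are
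\begin{equation}\label{eq:RL}
R(\sigma)=\E\,r(T),\qquad L(\sigma)=\sum_i h_id_i .
\end{equation}
Given a unit cost $c\ge0$, let $P_k(N,c)$ be the maximum of $R(\sigma)-cL(\sigma)$ over policies with at most $k$ rounds. It is nonnegative, nonincreasing in $c$, and attained by a deterministic policy. The function $P_1$ is the function $PPTP(N,c)$ of \cite{AMR22}. With unlimited rounds we may make the offers one at a time, and we write $P_\infty=P_n$.

The ratio $P_\infty/P_k$ is not informative: we shall see that for every $k$ one can have $P_k=0<P_\infty$. We therefore define $\gamma_k$ as the infimum of all $\gamma\ge1$ such that
\begin{equation}\label{eq:gamma}
P_\infty(N,\gamma c)\le\gamma\,P_k(N,c)\qquad\text{for all $N$ and $c$.}
\end{equation}
The right side is the $k$-round optimum at unit cost $\gamma c$ when all prizes are multiplied by $\gamma$. If \eqref{eq:gamma} holds, it also holds for larger $\gamma$ and larger $k$. It implies that unlimited rounds raise the break-even cost of $k$ rounds by a factor of at most $\gamma$. All our lower bounds hold for this ratio of break-even costs as well.

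Call a policy \emph{outward} if it is deterministic and has the following form. It scans $v_1,\dots,v_n$ in this order, and either skips the current customer or makes an offer and waits for the answer. After the scan, it makes an offer to all skipped customers who precede the last one to have accepted.

\begin{proposition}\label{prop:outward}
For every $c$, some outward policy attains $P_\infty(N,c)$. (The proof is in the appendix.)
\end{proposition}

Under any policy, we call $v_i$ a \emph{leader} if, at the end of some round, it has the highest index among those who have accepted. We say that $v_i$ is \emph{overtaken} if it is never a leader but a customer of higher index accepts. The gap $d_i$ is traveled in exactly these two cases.

\begin{proposition}\label{prop:overtaken}
We have $\Pr(v_i\text{ is overtaken and served})\le\pi_i\Pr(v_i\text{ is overtaken})$. This also holds conditionally on the outcome of any initial rounds in which no customer of index at least $i$ has accepted.
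\end{proposition}

\begin{proof}
Customer $v_i$ is overtaken if and only if there is a round before which nobody of index at least $i$ has accepted, and in which somebody of index greater than $i$ accepts. There is at most one such round. Condition on the history and on the offers of a round before which nobody of index at least $i$ has accepted. If $v_i$ has already refused, it is never served. Otherwise the event $v_i\in X$ has probability $\pi_i$ and is independent of the other answers of the round.
\end{proof}

The next proof adapts the resampling argument of \cite{BSZ19} from rewards to costs.

\begin{proposition}\label{prop:two}
On a line, and more generally on a tree, $P_\infty(N,2c)\le P_1(N,c)$. Moreover $\gamma_1=2$.
\end{proposition}

\begin{proof}
Let $\sigma$ make one offer at a time. When $v_i$ receives its offer, let $\Delta_i$ be the length that its acceptance would add to the current tour. Then $L(\sigma)=\E\sum_{v_i\in T}\pi_i\Delta_i$. Let $X'$ be an independent copy of $X$. The tour through $T\cap X'$ is no longer than the tour through $T\cap X$ plus $\sum_{v_i\in T\cap X'}\Delta_i$, so its expected length is at most $2L(\sigma)$. Thus simulating $\sigma$ and selecting the resulting set $T$ a priori earns at least $R(\sigma)-2cL(\sigma)$.

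For the lower bound, take $l_1=l_2=p_1=p_2=1$, $\pi_1=\varepsilon$ and $\pi_2=1$. Then $P_1(N,1+\varepsilon)=0$. Making an offer to $v_1$, and then to $v_2$ if $v_1$ accepts, earns $\varepsilon(2-c)$. Hence $\gamma_1\ge2/(1+\varepsilon)$.
\end{proof}

\section{Dependency on the number of rounds}\label{sec:rounds}

We begin with the upper bound. We first group the offers of an outward policy into batches, so that the expected number of batches still to come is bounded once any given point has been reached. We then carry out only a random slice of consecutive batches.

Fix $\delta\in(0,1]$ and an outward policy $\sigma$ that makes at least one offer. Put $R=R(\sigma)$ and $L=L(\sigma)$. Customers with $h_i=0$ never receive an offer, and we delete them. We divide the others into consecutive \emph{zones} $Z_1,Z_2,\dots$. Zone $Z_w$ starts at the first customer $v_j$ not yet assigned. We set $H_w=h_j$ and put in $Z_w$ all $v_i$ with $i\ge j$ and $h_i\ge H_w/(1+\delta)$. Let $\bar l_w$ be the largest $l_i$ in $Z_w$, and let $\bar l_0=0$ and $H_0=1$. By construction and by \eqref{eq:RL},
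\begin{equation}\label{eq:zones}
H_{w+1}\le\frac{H_w}{1+\delta}\quad(w\ge1),\qquad
\bar L:=\sum_{w\ge1}H_w(\bar l_w-\bar l_{w-1})\le(1+\delta)L .
\end{equation}

A \emph{coin} for $v_i$ is a fresh independent trial that succeeds with probability $\pi_i$. We simulate the scan of $\sigma$ with coins, in \emph{steps}. Before each step, let $A$ be the list of customers to whom $\sigma$ would make an offer in the rest of its scan if all of them refused. If $A$ is empty, the simulation ends. Otherwise step $t$ is as follows.
\begin{enumerate}
\item Let $A'$ consist of the members of $A$ in the zone of its first member. Let $A''$ be the shortest prefix of $A$ with $Q(A'')<1/(1+\delta)$, or $A''=A$ if there is none. The \emph{batch} $B_t$ is the longer of the prefixes $A'$ and $A''$.
\item Toss a coin for each member of $B_t$. Give the results to $\sigma$ in order, up to and including the first success. Discard the others.
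\item If there is a success, continue the scan to the end of the zone of the first success, tossing new coins as required.
\end{enumerate}
Whether a coin is given to $\sigma$ depends only on earlier coins, so the simulated run has the law of a real run. Let $\tau$ be the number of steps. Let $w_t$ be the zone of the last acceptance given to $\sigma$ by the end of step $t$, with $w_t=0$ if there is none. Then $\Pr(w_\tau\ge w)=H_w$, and therefore
\begin{equation}\label{eq:cover}
\E\,\bar l_{w_\tau}=\bar L,\qquad T\subseteq B_1\cup\dots\cup B_\tau\cup Z_1\cup\dots\cup Z_{w_\tau}.
\end{equation}
A discarded success may lie beyond zone $w_t$. The \emph{excess} $e_t$ is the least nonnegative number such that $l_i\le\bar l_{w_t}+e_t$ for every $v_i$ whose coin succeeds in item 2.

\begin{proposition}\label{prop:excess}
$\E\sum_{t=1}^\tau e_t\le\delta L$.
\end{proposition}

\begin{proof}
Condition on the history before step $t$. If $B_t=A'$, then $e_t=0$. Suppose $B_t=A''$. For an index $i$, split $B_t$ into the part $B^-$ of index less than $i$ and the remaining part $B^+$. The excess is at most the sum of $d_i$ over those $i$ for which both parts contain a success.

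Suppose both parts are nonempty. Then $B^-$ is a proper prefix of $A''$, so $1-Q(B^-)\le\delta Q(B^-)$. Both parts contain a success with probability
\[
(1-Q(B^-))(1-Q(B^+))\le\delta\,Q(B^-)(1-Q(B^+)).
\]
The right side is $\delta$ times the probability that the first success lies in $B^+$. Since $B^-$ is nonempty, in that event $\sigma$ receives its first acceptance of index at least $i$ in step $t$. These events are disjoint for different $t$, and their total probability is at most $h_i$. Multiply by $d_i$ and sum over $i$.
\end{proof}

\begin{proposition}\label{prop:steps}
Let $M=4(1+1/\delta)$. Then $\tau\le n$, $\E\tau\le M$, and $\E\sum_{t=1}^{\tau-1}\bar l_{w_t}\le M\bar L$.
\end{proposition}

\begin{proof}
Say that a step \emph{starts} in the zone of the first member of its list $A$. Because $B_t\supseteq A'$ and because of item 3, successive steps start in strictly increasing zones, and step $t$ starts beyond zone $w_{t-1}$. In particular $\tau\le n$.

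We claim that, for each $u\ge0$, the expected number of steps $t$ with $w_{t-1}\ge u$ is at most $MH_u$. The case $u=0$ is the bound on $\E\tau$. Multiplying by $\bar l_u-\bar l_{u-1}$ and summing over $u\ge1$ gives the last bound. We count two kinds of steps.

a) \emph{Steps with $Q(A)<1/2$.} If such a step starts in zone $w$, then $w_\tau\ge w$ with conditional probability $1-Q(A)>1/2$. Hence such a step starts in zone $w$ with probability at most $2H_w$. By \eqref{eq:zones}, the sum over $w>u$ is at most $2(1+1/\delta)H_u$.

b) \emph{Steps with $Q(A)\ge1/2$.} Call such a step \emph{quiet} if no coin succeeds in it or later. This has conditional probability $Q(A)\ge1/2$. The quiet steps of a run are consecutive, and from one to the next $Q(A)$ is multiplied by $1/Q(B_t)>1+\delta$. Since $(1+\delta)^{1/\delta}\ge2$, a run has at most $1+1/\delta$ quiet steps. It has a step with $w_{t-1}\ge u$ only if $w_\tau\ge u$, which has probability $H_u$. So the steps of this kind also contribute at most $2(1+1/\delta)H_u$.
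\end{proof}

Algorithm \ref{alg:slice} turns the simulation into a policy with $k\ge2$ rounds.

\begin{algorithm}[!htbp]
\caption{\textsc{Slice}$(\sigma,\delta,k)$}\label{alg:slice}
\begin{algorithmic}[1]
\Repeat
\State Draw $a$ uniformly from $\{2-k,\dots,n-1\}$.
\State Start a new simulation and run its steps $t\le a$ with private coins.
\Until{$\tau>a$}
\For{each step $t$ with $a<t\le a':=\min\{a+k-1,\tau\}$}
\State In one round, make an offer to all members of $B_t$ who have had no real offer.
\State Use their answers as their coins in item 2. Toss all other coins privately.
\EndFor
\State In a last round, make an offer to all remaining customers of $Z_1\cup\dots\cup Z_{w_{a'}}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $k\ge50$, $\delta=\sqrt{2/k}$ and $\gamma=1+7/\sqrt k$. If $R\ge\gamma cL$, then \textsc{Slice}$(\sigma,\delta,k)$ has expected profit at least $(R-\gamma cL)/\gamma$ at unit cost $c$.
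\end{proposition}

\begin{proof}
Each real answer is used as a coin at most once, so the simulation has its usual law conditioned on $\tau>a$. The real offers go to
\[
T_a=\bigcup_{a<t\le a'}B_t\ \cup\ Z_1\cup\dots\cup Z_{w_{a'}},
\]
and the tour has length at most $\bar l_{w_{a'}}+\sum_{a<t\le a'}e_t$. By \eqref{eq:RL}, the expected profit is at least
\begin{equation}\label{eq:ratio}
\frac{\sum_a\E\Big[\one_{\tau>a}\Big(r(T_a)-c\,\bar l_{w_{a'}}-c\sum_{a<t\le a'}e_t\Big)\Big]}{\sum_a\Pr(\tau>a)} .
\end{equation}
The denominator equals $k-2+\E\tau\le k-1+M$.

We evaluate all terms of the numerator on one complete simulation. For each residue class modulo $k-1$, the intervals $(a,a']$ with $a<\tau$ in that class partition the steps, and the last of them has $a'=\tau$. By \eqref{eq:cover}, the corresponding sets $T_a$ cover $T$. Over all classes, $a'$ takes the value $\tau$ exactly $k-1$ times and each of the values $1,\dots,\tau-1$ once. By Propositions \ref{prop:excess} and \ref{prop:steps}, the numerator is at least
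\[
(k-1)(R-c\bar L-c\delta L)-cM\bar L .
\]
By \eqref{eq:zones}, this is at least $(k-1)(R-\gamma'cL)$, where
\[
\gamma'=\delta+(1+\delta)\Big(1+\frac{M}{k-1}\Big)=1+2\delta+\frac{4(1+\delta)^2}{\delta(k-1)} .
\]
Since $k\ge50$ and $\delta\le1/5$, we have $(\gamma'-1)\sqrt k\le2\sqrt2\,(1+1.44\cdot50/49)<7$. So the numerator of \eqref{eq:ratio} is at least $(k-1)(R-\gamma cL)\ge0$, and the denominator is at most $(k-1)\gamma$.
\end{proof}

We now show that the order $1/\sqrt k$ cannot be improved. Given $k\ge1$, put
\[
s=\lceil\sqrt k\,\rceil,\qquad m=16s,\qquad\eta=2/s,\qquad\lambda=\eta/m,
\]
so that $\lambda k\le1/8$. The instance $N_k$ consists of consecutive blocks $b=0,\dots,9s-1$. Block $b$ contains the following customers, in this order, with all gaps and prizes multiplied by $4^b$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & gate & chain & \multicolumn{3}{c}{switch}\\
 & $g$ & $u_1,\dots,u_m$ & $f_0$ & $f_1$ & $f_2$\\
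\midrule
gap & $21$ & $\eta$ & $9-\eta$ & $2$ & $0$\\
prize & $20$ & $\eta$ & $6$ & $6$ & $6$\\
probability & $1/2$ & $1-1/m$ & $2/3$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
In addition, the gap of the very first gate is increased by $1/8$. There are $O(k)$ customers.

The switch can be approached through $f_0$ or through $f_1$, and the two ways are almost equally good. Exploring the chain takes about $m$ rounds and shows which way is better, for a gain of order $1/m$. Both ways lead to the next block with the same probability $1/2$. This prevents a policy from cheaply shifting probability towards the later, heavier blocks.

\begin{proposition}\label{prop:seq}
$P_\infty(N_k,c)>0$ for $c\le1+1/(1000\sqrt k)$.
\end{proposition}

\begin{proof}
Treat a block as follows. Make an offer to the gate, and stop if it refuses. Then make offers along the chain until the first refusal.
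\begin{itemize}
\item If nobody in the chain refuses, make an offer to $f_0$ and, if it accepts, to $f_1$ and $f_2$.
\item Otherwise make an offer to $f_1$ and, if it accepts, to the rest of the block.
\end{itemize}
Go on to the next block if $f_1$ or $f_2$ has accepted, and stop otherwise. In both cases we go on with probability $1/2$, since $\frac23\cdot\frac34=\frac12$. So the gate of block $b$ accepts with probability $4^{-b}/2$.

Condition on this event, take $c=1$, and measure in units of $4^b$. The gate contributes $-1$. Let $Y$ be the number of chain customers outside $X$, so that $\E Y=1$. Given $Y$, the rest of the block contributes on average
\[
\tfrac23\big(6-9+\eta+6-\tfrac32\big)=1+\tfrac23\eta\qquad\text{if }Y=0,
\]
\[
\tfrac12\big(6+3+4-11+\eta-\eta Y\big)=1+\tfrac12\eta(1-Y)\qquad\text{if }Y>0 .
\]
The block therefore contributes $\frac\eta6\Pr(Y=0)\ge\frac1{9s}$, because $(1-1/m)^m>1/3$ for $m\ge16$. Hence the policy has $R-L\ge\frac12(1-\frac18)=\frac7{16}$. The gaps of a block add up to less than $64$ units, so $L\le\frac12(64\cdot9s+\frac18)\le289s$. Thus $R-cL>0$ whenever $c\le1+1/(661s)$. Finally, $s\le\sqrt{2k}$ and $661\sqrt2<1000$.
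\end{proof}

\begin{proposition}\label{prop:lower}
$P_k(N_k,1)=0$.
\end{proposition}

\begin{proof}
Fix a deterministic policy with $k$ rounds, some of which may be empty. The \emph{share} of a customer is its prize if it is served, minus its gap if the gap is traveled. We leave the additional gap of $1/8$ aside. Let $4^bW_b$ be the total share of block $b$. Let $t_b$ be the number of rounds left after the gate of block $b$ first becomes a leader. Put $t_b=0$ if it never does, and $t_{9s}=0$. We shall prove that
\begin{equation}\label{eq:block}
\E[W_b+4\lambda t_{b+1}]\le\lambda\,\E t_b .
\end{equation}
Multiplying by $4^b$ and summing bounds the expected total share by $\lambda\E t_0$. This is at most $1/8$ times the probability that the first gate is a leader, so the additional gap cancels it, and the proposition follows.

Fix $b$ and measure in units of $4^b$. If the gate is neither a leader nor overtaken, then $W_b=t_{b+1}=0$. Given that it is overtaken, its expected share is at most $10-21=-11$, by Proposition \ref{prop:overtaken}. In every run the chain has share at most $0$, the switch has share at most $7+\eta\le9$, and $4\lambda t_{b+1}\le1/2$. So this case contributes at most $0$ to the left side of \eqref{eq:block}.

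From now on we condition on a history at whose end the gate has just become a leader. Its share is $-1$, the number $t_b$ is fixed, and no later customer has accepted. Let $\mathcal E$ be the event that $f_0$ or a later customer accepts, and let $\nu$ be the number of leaders in the chain. A leader in the chain has share $0$. By Proposition \ref{prop:overtaken}, an overtaken chain customer has expected share at most $-\eta/m=-\lambda$. On $\mathcal E$ there are $m-\nu$ of them. Hence the expected share of the chain is at most
\[
-\lambda\,\E[(m-\nu)\one_{\mathcal E}]=-\eta\Pr(\mathcal E)+\lambda\,\E[\nu\one_{\mathcal E}].
\]
The first term amounts to restoring the gap of $f_0$ to $9$. Let $W'$ be the share of the switch with this gap. It remains to prove
\begin{equation}\label{eq:switch}
\E W'+\lambda\,\E[\nu\one_{\mathcal E}+4t_{b+1}]\le1+\lambda t_b .
\end{equation}

Reveal the answers of each round one by one, in order of index. We view the switch as a game that ends when $f_1$, $f_2$ or a customer of a later block accepts. A state records whether $f_0$ is new (has had no offer), has accepted or has refused, and the number $j$ of new customers among $f_1,f_2$. A move is an offer to $f_0$, an offer to $f_1$ or $f_2$, or a \emph{jump}, that is, an acceptance in a later block. When the game ends, we credit each new switch customer with its expected prize, namely $4$ for $f_0$ and $3$ for the others. This can only increase $\E W'$.

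The table gives a value $V$ for each state. For each move it gives the expectation of the immediate change in $W'$ plus the next value or final credit.
\begin{center}
\begin{tabular}{lcccc}
\toprule
state & $V$ & offer to $f_0$ & offer to $f_1$ or $f_2$ & jump\\
\midrule
(new, 2) & $1$ & $1$ & $1$ & $-1$\\
(new, 1) & $0$ & $-2/3$ & $-1/2$ & $-4$\\
(new, 0) & $0$ & $-2$ & & $-7$\\
(accepted, 2) & $9/2$ & & $9/2$ & $4$\\
(accepted, 1) & $2$ & & $2$ & $1$\\
(accepted, 0) & $0$ & & & $-2$\\
(refused, $j$) & $0$ & & $\le-1$ & $\le-5$\\
\bottomrule
\end{tabular}
\end{center}
For example, the moves in the first row give $\frac23(6-9+\frac92)$, $\frac12(6+3+4-11)$ and $4+3+3-11$.

Call a move a \emph{mistake} if its entry is less than $V$, and let $\mathcal M$ be the event that a mistake occurs. No entry exceeds $V$, and each mistake loses at least $1/2$. Once the answers of all customers outside the switch are fixed, each move, including a jump, is determined by the earlier answers inside the switch. The initial state has $V\le1$, since $f_0$ has not accepted. Summing over the moves gives
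\begin{equation}\label{eq:game}
\E W'\le1-\tfrac12\Pr(\mathcal M).
\end{equation}
In every run $\nu+t_{b+1}\le k$, so
\begin{equation}\label{eq:mistake}
\lambda\,\E[(\nu\one_{\mathcal E}+4t_{b+1})\one_{\mathcal M}]\le4\lambda k\Pr(\mathcal M)\le\tfrac12\Pr(\mathcal M).
\end{equation}

Call an offer to a switch customer in state (new, 2) the \emph{opening}. Let $\theta\le t_b$ be the number of rounds left after the round of the opening, with $\theta=0$ if there is no opening. By the table, in a run without mistakes $\mathcal E$ occurs only if there is an opening and it is accepted. All leaders of the chain then come from earlier rounds. Thus $\nu\one_{\mathcal E}\le t_b-\theta$ outside $\mathcal M$.

Moreover, outside $\mathcal M$ the next gate can become a leader only if it accepts after the opening, so that $t_{b+1}\le\theta$, and one of the following holds:
\begin{itemize}
\item the opening goes to $f_1$ or $f_2$, and that customer is in $X$;
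\item the opening goes to $f_0$, and $f_0$ and at least one of $f_1,f_2$ are in $X$.
\end{itemize}
Given the history just before the answer to the opening, the applicable condition has probability $1/2$. The next gate has either refused already, or is in $X$ independently with probability $1/2$. Hence $\E[t_{b+1}\one_{\mathcal M^c}]\le\E\theta/4$, and
\begin{equation}\label{eq:nomistake}
\lambda\,\E[(\nu\one_{\mathcal E}+4t_{b+1})\one_{\mathcal M^c}]\le\lambda(t_b-\E\theta)+\lambda\,\E\theta=\lambda t_b .
\end{equation}
Adding \eqref{eq:game}, \eqref{eq:mistake} and \eqref{eq:nomistake} gives \eqref{eq:switch}.
\end{proof}

We can now collect the results of this section.

\begin{theorem}\label{thm:main}
On a line, $\gamma_1=2$ and, for every $k\ge1$,
\[
1+\frac1{1000\sqrt k}\ \le\ \gamma_k\ \le\ 1+\frac7{\sqrt k}.
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:two} gives $\gamma_1=2$, and with it the upper bound for $k\le49$. For $k\ge50$ put $\gamma=1+7/\sqrt k$. If $P_\infty(N,\gamma c)>0$, apply Proposition \ref{prop:upper} to an outward policy that attains this value (Proposition \ref{prop:outward}). This proves \eqref{eq:gamma}. By Propositions \ref{prop:seq} and \ref{prop:lower}, inequality \eqref{eq:gamma} fails for $N=N_k$, $c=1$ and $\gamma\le1+1/(1000\sqrt k)$.
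\end{proof}

\section{Dependency on the graph structure}\label{sec:graphs}

Definition \eqref{eq:gamma} makes sense for any class of graphs, the tour being a shortest closed walk through the depot and the customers who accepted. On trees we have no scanning order, but a number of rounds independent of the instance is still enough.

\begin{proposition}\label{prop:tree}
On trees, $\gamma_k\le1+4k^{-1/3}$ for every $k\ge1$. (The proof is in the appendix.)
\end{proposition}

The property is lost at treewidth two. We show this on a wide version of the diamond graphs of Imase and Waxman \cite{IW91}.

\begin{proposition}\label{prop:sp}
On series-parallel graphs, $\gamma_k=\infty$ for every $k\ge1$.
\end{proposition}

\begin{proof}
Start with an edge of length $1$ that has the depot at one end. For $t=1,\dots,D$, replace every edge by $2D$ parallel paths, each made of two edges of length $2^{-t}$. At each new midpoint put a customer with prize $2^{-t}$ and probability $1/(2D)$. The \emph{territory} of this customer is the part of the final graph that arises from its two edges. Territories are nested or edge-disjoint, and each is contained in fewer than $D$ others. A tour that serves a customer travels at least twice that customer's prize inside its territory.

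Condition on the history before a round, and let $S$ be the set that receives offers in it. Consider the members of $S$ who accept and whose territory is not inside that of another accepting member of $S$. Their territories are disjoint, and each $v_i\in S$ is among them with probability at least $\pi_i/2$. So the final tour has conditional expected length at least $r(S)$. Summing over the $k$ rounds gives $R\le kL$, that is, $P_k(N,k)=0$.

With unlimited rounds, maintain a path, initially the single edge. At stage $t$, for each of its $2^{t-1}$ edges, make offers to the $2D$ midpoints until one accepts. Route the path through that midpoint, or through any midpoint if all refuse. All who accept lie on one path of length $1$ from the depot, so $L\le2$. Each edge yields an acceptance with probability greater than $1/2$, so $R>D/4$. Hence $\gamma_k\ge D/(8k)$ for every $D$.
\end{proof}

\section{Solution algorithm and complexity}\label{sec:algorithm}

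We return to the line. Neither the polynomial algorithm of \cite{AMR22} nor its bound on the number of corner points extends to a second round. The hardness is inherited from the following theorem of Goldberg and Rudolf \cite{GR17}: given positive profits $r_i$ and probabilities $q_i$, it is NP-hard to maximize $r(S)Q(S)$ over all subsets $S$.

\begin{proposition}\label{prop:hard}
For $2\le k\le\infty$, computing $P_k(N,c)$ is NP-hard, and $P_k(N,\cdot)$ can have $2^n-1$ corner points. Both statements hold with all customers at one location.
\end{proposition}

\begin{proof}
Let all $l_i=1$ and put $z=c-r(N)$. Let $S$ be the set to which a deterministic policy makes offers when everybody refuses. By \eqref{eq:RL}, it earns at most $Q(S)r(S)-(1-Q(S))z$. This is attained by making offers to $S$ and then, if anybody accepts, to all the others. Therefore
\[
P_k(N,c)=-z+\max_{S\subseteq N}Q(S)\,(z+r(S)).
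\]
For $z=0$ this is the problem of \cite{GR17}. (Items with $q_i=1$, if any, are always selected, and their profit can be placed in $z$.)

Now take $r_i=2^{i-1}$ and $q_i=2^{-r_i}$. The maximum is then that of $2^{-x}(z+x)$ over $x\in\{0,\dots,2^n-1\}$. Each $x$ is the only maximizer when $1<z+x<2$, and these values of $z$ correspond to positive costs $c$.
\end{proof}

The guarantee of Theorem \ref{thm:main} can nevertheless be reached efficiently. We find a good outward policy by the standard trimming of a dynamic program (see Woeginger \cite{W00}).

\begin{theorem}
Let an instance on a line with rational data, an integer $k\ge1$ and a rational $\varepsilon\in(0,1]$ be given, and put $\Gamma=(1+\varepsilon)(1+7/\sqrt k)$. A randomized $k$-round policy with expected profit at least $P_\infty(N,\Gamma c)/\Gamma$ at unit cost $c$ can be computed and executed in expected time polynomial in the input size and $1/\varepsilon$.
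\end{theorem}

\begin{proof}
For $k\le49$, use the algorithm of \cite{AMR22} and Proposition \ref{prop:two}. Let $k\ge50$ and $\gamma=1+7/\sqrt k$.

Describe an outward policy on $v_i,\dots,v_n$ by a triple $(R,L,h)$: its expected revenue, its expected length beyond $l_{i-1}$, and the probability that somebody accepts. For $i=n+1$ the only triple is $(0,0,0)$. Skipping $v_i$ and continuing with $(R',L',h')$ gives
\[
(R'+r_ih',\ L'+d_ih',\ h').
\]
Making an offer to $v_i$, and continuing with $(R',L',h')$ after an acceptance and with $(R'',L'',h'')$ after a refusal, gives
\[
(r_i+\pi_iR'+q_iR'',\ d_ih+\pi_iL'+q_iL'',\ h),\qquad h=\pi_i+q_ih''.
\]
Let $\beta=1+\varepsilon/(4n)$. For $i=n,\dots,1$, form all these combinations of the triples kept for $i+1$. Classify them by the values $\lfloor\log_\beta(\cdot)\rfloor$ of their coordinates, treating zero as a separate value, and keep one triple per class. All coordinates have a common denominator of polynomial length and are at most $\max\{1,r(N),l_n\}$. So the number of classes is polynomial.

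The formulas have nonnegative coefficients. By induction, every outward policy is matched by a kept one within a factor $\beta^n$ in each coordinate. Since $\beta^{2n}\le1+\varepsilon$, Proposition \ref{prop:outward} shows that some kept policy $\sigma$ has
\[
R(\sigma)-\gamma cL(\sigma)\ge P_\infty(N,\Gamma c)/(1+\varepsilon).
\]
It is stored as a layered decision graph of polynomial size, from which the numbers $h_i$ and the lists $A$ are computed by forward passes. Run \textsc{Slice} on $\sigma$, unless $\sigma$ makes no offer, and apply Proposition \ref{prop:upper}. Each trial of the first loop succeeds with probability at least $(k-1)/(n+k-2)\ge1/n$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

On a line, a priori selection loses a factor of exactly $2$ in the worst case, and $k$ rounds reduce the factor to $1+\Theta(1/\sqrt k)$. We have not tried to optimize the constants. On trees our bounds do not match: $\gamma_k-1$ lies between the orders $k^{-1/2}$ and $k^{-1/3}$, and the right exponent is open. It is also open whether $\gamma_k$ tends to $1$ when the tour length is replaced by an arbitrary monotone submodular cost.

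\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:outward}]
We prove the statement for a more general objective, in which a bonus $z\in\mathbb R$ is paid if anybody accepts. We use induction on $n$, the case $n=0$ being trivial. Take an optimal deterministic policy, viewed as a decision tree with one offer per node. Once somebody has accepted, serving $v_1$ costs nothing. So we may assume that $v_1$ receives an offer in every run with an acceptance.

a) Suppose that $v_1$ also receives an offer in the run in which everybody refuses. Then it receives one in every run, and this offer can be moved to the front without changing $T$. After a refusal we face the problem on $v_2,\dots,v_n$ with bonus $z$. After an acceptance we face, up to an additive constant, the same problem with bonus $cl_1$. Both have optimal outward policies.

b) Otherwise $v_1$ receives an offer exactly when one of the others accepts. Regard the answer of $v_1$ as private randomness. The value of the policy is then that of a policy on $v_2,\dots,v_n$ with bonus $z+r_1$. Skipping $v_1$ and following an optimal outward policy for that problem is at least as good.
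\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
For $k\le64$ use Proposition \ref{prop:two}. Let $k>64$ and $\delta=k^{-1/3}$. Root the tree at the depot. By allowing edges of length zero, we may assume that no customer is at the root. Let $d_e$ be twice the length of edge $e$. Fix a deterministic policy $\sigma$ that makes one offer at a time, with expected revenue $R$ and expected length $L=\sum_eh_ed_e$, where $h_e$ is the probability that $e$ is used. Delete the edges with $h_e=0$, together with the customers below them.

\textbf{\textit{Zones.}} Repeatedly take a topmost unassigned edge $e$. Form a zone $Z$ from $e$ and all edges $e'$ below it with $h_{e'}\ge h_e/(1+\delta)$. Put $H_Z=h_e$ and $d_Z=\sum_{e'\in Z}d_{e'}$. A customer belongs to the zone of the edge just above it. The \emph{branch} of $Z$ consists of $e$ and everything below $e$. Add an empty root zone $Z_0$, whose branch is the whole tree, with $H_{Z_0}=1+\delta$. If $Z^-$ denotes the parent of $Z$, then
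\[
H_Z\le H_{Z^-}/(1+\delta),\qquad\sum_ZH_Zd_Z\le(1+\delta)L .
\]
Let $P(Z)\ge0$ be the optimal $k$-round profit on the branch of $Z$, with the depot at its top. Thus $P(Z_0)\le P_k(N,c)$. Policies on disjoint branches can be run in parallel, so $\sum_{Y:\,Y^-=Z}P(Y)\le P(Z)+cd_Z$. Multiply by $H_Z$, sum over $Z$, and use $H_{Z^-}-H_Z\ge\delta H_{Z^-}/(1+\delta)$. This gives
\begin{equation}\label{eq:branches}
\sum_{Z\ne Z_0}H_{Z^-}P(Z)\le\frac{(1+\delta)^2}{\delta}\big(P_k(N,c)+cL\big).
\end{equation}

\textbf{\textit{Simulation.}} A \emph{process} for $Z$ starts from a history of $\sigma$ in which nobody in the branch of $Z$ has accepted. It tosses private coins for the remaining customers outside the branch. These determine the list $A$ of customers in the branch to whom $\sigma$ makes offers as long as they refuse. In each step, the process removes from $A$ the prefix $B=A''$ defined in Section \ref{sec:rounds} and tosses a coin for each of its members. It ends when $A$ is exhausted or a coin succeeds.

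In the latter case, $\sigma$ is advanced to the first success and unused coins are discarded. The zones of the branch on the path to that customer are \emph{opened}. Each unopened child of these zones starts its own process from the new history, with independent coins. At time $0$, a process starts for each child of $Z_0$. All running processes perform one step per unit of time.

Fix an edge, and follow only the processes whose branch contains it. They produce a run of $\sigma$ with the correct law, until the zone of the edge is opened or the run ends. Hence $Z\ne Z_0$ is opened with probability $H_Z$, and its process starts with probability at most $H_{Z^-}$. For the same reason, each customer $v_i$ lies in a batch or in an opened zone with probability at least $\Pr(v_i\in T)$. Each step ends its process with conditional probability at least $\delta/(1+\delta)$. So the expected number of steps performed for $Z$ is at most $(1+1/\delta)H_{Z^-}$.

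The \emph{excess} of a step is the sum of $d_e$ over the edges of the branch that lie above some success but not above the first. Fix such an edge $e$. For $v_i\in B$ below $e$, split the members of $B$ that precede $v_i$ into the set $C_i$ of those below $e$ and the set $C_i'$ of the others. Since $Q(C_i')\ge1/(1+\delta)$, edge $e$ is counted with probability
\[
\sum_i\pi_iQ(C_i)(1-Q(C_i'))\le\delta\sum_i\pi_iQ(C_i)Q(C_i').
\]
The last sum is the probability that the first success lies below $e$. This happens in at most one step of the simulation, and with total probability at most $h_e$. So the expected total excess is at most $\delta L$.

\textbf{\textit{Slices.}} Cut at time $0$ and at all positive times in a uniformly random residue class modulo $k-1$. For each cut $a$ and each process that performs a step at time $a+1$, form a \emph{group}. It consists of the steps of that process and of its descendants between $a$ and the next cut. The groups partition the steps.

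Given the state at time $a$, the group of a process for $Z$ defines a $k$-round policy on the branch of $Z$. As in \textsc{Slice}, simultaneous batches are offered in one round, repeated customers get private coins, and a last round covers the zones opened by the group. Its tour is no longer than the sum of $d_Y$ over these zones $Y$ plus the excess of the group. Its expected profit is at most $P(Z)$.

Sum over all groups. The expected revenues add up to at least $R$, and the expected lengths to at most $(1+2\delta)L$. The bounds $P(Z)$ at cut $0$ add up to at most $P_k(N,c)$. Every positive time is a cut with probability $1/(k-1)$. With \eqref{eq:branches} we obtain
\begin{align*}
R-(1+2\delta)cL&\le P_k(N,c)+\frac{1+1/\delta}{k-1}\sum_{Z\ne Z_0}H_{Z^-}P(Z)\\
&\le P_k(N,c)+\frac{(1+\delta)^3}{\delta^2(k-1)}\big(P_k(N,c)+cL\big).
\end{align*}
The last fraction is at most $(5/4)^3(65/64)\,\delta<2\delta$. Hence $R-(1+4\delta)cL\le(1+4\delta)P_k(N,c)$ for every $\sigma$, which is \eqref{eq:gamma} with $\gamma=1+4\delta$.
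\end{proof}

\end{document}
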